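\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\supp}{\rightsquigarrow}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SBT}{\textup{SBTrust}}
\newcommand{\SBTp}{\textup{SBTrust}\ensuremath{^{+}}}
\newcommand{\SBTn}{\textup{SBTrust}\ensuremath{^{=}}}
\newcommand{\live}{\mathit{live}}
\newcommand{\first}{\mathit{first}}
\newcommand{\env}{\mathit{env}}
\newcommand{\lex}{\leq_{\mathrm{lex}}}
\newcommand{\ts}[1]{\|#1\|}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Probability + Stakes = Decision Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give the logic \SBT\ a decision-theoretic semantics and determine how far its laws of trust can be strengthened. A \emph{trustor} faces finitely many scenarios, and accepts an event when relying on it maximizes expected utility in a decision problem attached to that event. What she accepts must be consistent and deductively closed, and must include all events of probability close enough to $1$. We prove that \SBT\ is exactly the logic common to all trustors. Our main result is that there is also a \emph{greatest} logic, both for Horn rules and for formulas in which support occurs only directly under belief. Such a principle is valid for some trustors with arbitrarily many scenarios if and only if it follows in \SBT\ from an explicit family of weakenings of cautious monotonicity. This family has no finite equivalent, and it is validated by Levi's acceptance rule with a small fixed threshold. Cautious monotonicity itself fails, at some probability, for every trustor with at least three scenarios. We also axiomatize the trustors who treat all scenarios alike.
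\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Decision trust} is an attitude towards risk: an agent who trusts a statement is prepared to act on it, and to bear the cost if it turns out false~\cite{Josang}. A customer who declines buyer protection trusts in this sense, and so does a sensor that forwards its data without checking the relay.

Aldini, Ciabattoni, Pichler and Tagliaferri~\cite{ACPT} formalize this notion in the logic \SBT. There, $\psi$ is trusted on the ground $\varphi$ when the agent believes both $\varphi$ and the support statement $\varphi\supp\psi$. The conditional $\supp$ is that of the flat fragment of \AA qvist's deontic system $\mathbb{F}$~\cite{Aqvist}. It obeys all postulates of the preferential logic $\mathbb{P}$~\cite{KLM} except cautious monotonicity:
\[
\mathbf{CM}:\quad ((\varphi\supp\psi)\land(\varphi\supp\chi))\to((\varphi\land\psi)\supp\chi).
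\]
This is a substantial departure, since $\mathbb{P}$ is widely regarded as the core of non-monotonic reasoning. In~\cite{ACPT} it is motivated by examples. The models of \SBT\ contain neither probabilities nor decisions, and a quantitative account is left for future work.

Two questions arise. Are the laws of \SBT\ those of an agent who actually decides under risk? And which further laws, $\mathbf{CM}$ among them, could a well-designed agent of this kind obey?

We answer both for agents who have finitely many scenarios, decide by expected utility whether to rely on each event, accept a consistent and deductively closed set of events, and tolerate some positive risk. We call them \emph{trustors}. A formula is valid for a trustor if it holds whatever her probabilities and beliefs are.

\begin{itemize}
\item \textbf{The least logic.} The formulas valid for all trustors are exactly the theorems of \SBT. For trustors who treat all scenarios alike we axiomatize a strictly stronger logic (Theorem~\ref{thm:least}).
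\item \textbf{The greatest logic.} Let $\alpha$ be a formula in which support occurs only directly under belief, as it does in the definition of trust. If $\alpha$ is a theorem of an explicit extension \SBTp, it is valid for Levi's rule with a small fixed threshold. Otherwise it is invalid for \emph{every} trustor with enough scenarios, whatever her utilities (Theorem~\ref{thm:greatest}). The same holds for Horn rules, for which the alternative is coNP-complete to decide (Theorem~\ref{thm:horn}). \SBTp\ is not finitely axiomatizable over \SBT\ (Theorem~\ref{thm:nfa}).
\item \textbf{Cautious monotonicity.} No trustor with three or more scenarios validates $\mathbf{CM}$ (Corollary~\ref{cor:cm}). For these agents, the departure from $\mathbb{P}$ made in~\cite{ACPT} is forced.
\end{itemize}

The existence of a greatest logic is the main point. One might expect different utilities to validate different, jointly unattainable, laws of trust. We show instead that all trustors exhibit a common family of lexicographic patterns, and that these patterns refute every non-theorem of the two forms above.

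Sect.~\ref{sec:trustors} introduces trustors and the new axioms. Syntax and semantics are given in Sect.~\ref{sec:syntax} and Sect.~\ref{sec:semantics}, and the results in Sect.~\ref{sec:results}.

\subsection{Acceptance under risk: state of the art}

An \emph{acceptance rule} says which events to accept at each probability. It induces a conditional: $\varphi\supp\psi$ holds if $\psi$ is accepted after conditioning on $\varphi$. Three groups of rules are relevant here.

\begin{itemize}
\item \textbf{High-probability rules.} Probabilities arbitrarily close to $1$ yield $\mathbb{P}$~\cite{Adams,KLM}. A fixed threshold loses closure under conjunction, and its Horn logic has no finite axiomatization~\cite{HM,PS}.
\item \textbf{Comparative rules.} Lin and Kelly prove $\mathbb{P}$ sound and complete for rules based on odds ratios~\cite{LKgeo}. They also show that no rule meeting some mild conditions makes conditioning agree with AGM revision~\cite{LKtrack}. The rule of Goodman and Salow satisfies $\mathbf{CM}$ but not $\mathbf{CUT}$~\cite{GS}. Leitgeb's stability rule~\cite{Leitgeb}, whose revision operators are characterized by Mierzewski~\cite{Mier}, violates $\mathbf{OR}$.
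\item \textbf{Decision-theoretic rules.} Levi derives from expected utility the rule of rejecting each scenario whose probability is below a threshold~\cite{Levi67}. He compares it with the postulates of non-monotonic reasoning in~\cite{Levi96}.
\end{itemize}

The theorems of Lin and Kelly are the closest to ours. Our setting imposes a convexity condition that theirs does not (Remark~\ref{rem:convex}). To our knowledge, earlier completeness theorems in this area concern one rule or one parametric family, and earlier impossibility theorems exclude particular postulates. We determine, over all trustors, both the laws of trust that must hold and those that can hold.

\begin{example}\label{ex:market}
A customer orders an item online. It arrives and is genuine with probability $0.82$, it arrives and is counterfeit ($\mathit{Fake}$) with probability $0.095$, and it is lost ($\mathit{Lost}$) with probability $0.085$. Against any one scenario she can buy a protection that costs $10$ and pays $100$. Neither mishap is worth protecting against, so she relies on $\neg\mathit{Fake}$ and on $\neg\mathit{Lost}$. She then learns that the parcel is not lost. The probability of $\mathit{Fake}$ becomes $0.095/0.915>0.1$, and she buys that protection. Learning one thing she trusted has destroyed her trust in another, against $\mathbf{CM}$.
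\end{example}

\section{Trustors}\label{sec:trustors}

\subsection{Acceptance as a decision}

Let $W$ be a finite non-empty set of \emph{scenarios}. Its subsets are \emph{events}, and an \emph{act} is a vector of utilities in $\mathbb{R}^W$. We write $e_w$ for the unit vector at $w$. For a vector $x\geq0$, $|x|$ is the sum of its entries, and $x_E$ agrees with $x$ on $E$ and is $0$ elsewhere. A probability is a vector $\mu\geq 0$ with $|\mu|=1$. We put $\mu(E):=|\mu_E|$ and $D_\mu:=\{w:\mu(w)>0\}$.

\begin{definition}[Trustor]\label{def:trustor}
A trustor $\A$ on $W$ assigns to each event $E$ a menu $M_E\subseteq\mathbb{R}^W$ and an act $r_E\in M_E$, read as ``rely on $E$''. She \emph{accepts} $E$ at $\mu$ if $\mu\cdot r_E\geq\mu\cdot a$ for all $a\in M_E$. We require:
\begin{itemize}
\item \emph{Coherence:} at each $\mu$, the accepted events are closed under intersections and supersets, and $\emptyset$ is not accepted.
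\item \emph{Tolerance:} there is $\tau\in(0,1)$ such that $E$ is accepted at $\mu$ whenever $\mu(E)\geq1-\tau$.
\end{itemize}
$\A$ is \emph{$\lambda$-safe} if every event accepted at any $\mu$ has probability at least $\lambda$ under $\mu$. She is \emph{neutral} if acceptance is preserved when a permutation of $W$ is applied to both $E$ and $\mu$.
\end{definition}

The other acts in $M_E$ may be insurances, inspections or withdrawal. Nothing further is assumed about their number or their utilities.

\begin{remark}\label{rem:convex}
The set of probabilities at which $E$ is accepted is closed and convex. Conversely, every closed convex set of probabilities is cut out by inequalities $\mu\cdot a\leq0$, and so arises from a menu with $r_E=0$. This link between convexity and expected utility is classical; see, e.g.,~\cite{GiSch}. Convexity is a sure-thing principle: an agent who would accept $E$ after either outcome of a noisy test accepts it before the test. Thus trustors are the coherent, tolerant acceptance rules with closed acceptance regions for which reasoning by cases extends to noisy evidence, such as ratings.
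\end{remark}

All trustors that we construct come from the following lemma.

\begin{lemma}\label{lem:build}
For each $w\in W$ let $g_w$ be the minimum of finitely many linear forms with strictly positive coefficients. Suppose that $g_w(x)\leq\eta|x|$ for all $x\geq0$, where $\eta|W|<1$. Then there is a $(1-\eta|W|)$-safe trustor with finite menus who accepts $E$ at $\mu$ iff $\mu(w)\leq g_w(\mu)$ for all $w\notin E$.
\end{lemma}

\begin{proof}
Let $M_E$ consist of $r_E=0$ and the acts $e_w-c$, where $w\notin E$ and $c$ is one of the forms defining $g_w$. Such an act pays $1$ in scenario $w$, at the scenario-dependent cost $c$. Acceptance is then as stated. The scenarios with $\mu(w)\leq g_w(\mu)$ have total probability at most $\eta|W|<1$, which gives coherence and safety. The least coefficient of the forms serves as $\tau$.
\end{proof}

Taking $g_w(x)=\varepsilon|x|$ with $0<\varepsilon<1/|W|$ gives the \emph{Levi trustor} with threshold $\varepsilon$. This is the rule of~\cite{Levi67}, except that ties are rejected and the threshold does not change with the evidence. We call her \emph{fine} if $\varepsilon<1/|W|^2$. The customer of Example~\ref{ex:market} is a fine Levi trustor.

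\subsection{Candidate properties}

We now motivate two families of axioms. The first retains part of $\mathbf{CM}$.

\begin{example}\label{ex:couriers}
A fine Levi trustor accepts that, if her order is shipped, one of two major couriers carries it. She also relies on there being no scam, where a scam means that nothing is shipped. Suppose that she would still rely on this after learning that the first courier is not used, and likewise for the second. She now learns only that no minor courier is used. This removes less probability than one of the two pieces of news that her trust would have survived, so her trust survives it too.
\end{example}

The general form is \emph{robust cautious monotonicity}. For $k\geq1$ and $\delta:=\delta_1\lor\dots\lor\delta_k$:
\[
\mathbf{RCM}_k:\quad
\Big((\chi\supp\delta)\land\bigwedge_{i=1}^k\big(((\varphi\lor\chi)\land\neg\delta_i)\supp\psi\big)\Big)\to\big((\varphi\lor\delta)\supp(\psi\lor\delta)\big).
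\]
The negligible part of $\chi$ may be discarded, provided that the conclusion survives discarding any one of its main parts.

\begin{example}
Suppose that the stakes are the same in all scenarios. If both mishaps of Example~\ref{ex:market} are still possible and the customer guards only against $\mathit{Fake}$, she reveals that $\mathit{Fake}$ is the more probable. Comparisons revealed in this way cannot form a cycle.
\end{example}

For $k\geq1$ and $\varphi_{k+1}:=\varphi_1$, this is expressed by
\[
\mathbf{CYC}_k:\quad
\bigwedge_{i=1}^k(\varphi_i\supp\psi_i)\to\bigvee_{i=1}^k\big(\varphi_{i+1}\supp(\varphi_i\to\psi_i)\big).
\]

\section{Three logics for decision trust}\label{sec:syntax}

We use the language of~\cite{ACPT}. The letters $\varphi,\psi,\chi,\delta$ range over classical propositional formulas, and general formulas are given by
\[
\alpha ::= \varphi\mid\varphi\supp\varphi\mid B(\alpha)\mid\neg\alpha\mid\alpha\land\alpha .
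\]
The other connectives are defined as usual. Trust is $T_\varphi\psi:=B(\varphi)\land B(\varphi\supp\psi)$.

\begin{definition}
\SBT\ \cite{ACPT} consists of classical logic with Modus Ponens, the $\mathbb{KD}4$ axioms and necessitation for $B$, the schemata
\[
\begin{array}{ll}
(\mathbf{ID}) & \varphi\supp\varphi\\
(\mathbf{ST}) & (\varphi\supp\bot)\to\neg\varphi\\
(\mathbf{SH}) & ((\varphi\land\psi)\supp\chi)\to(\varphi\supp(\psi\to\chi))\\
(\mathbf{LL+}) & (\neg(\varphi\leftrightarrow\psi)\supp\bot)\to((\varphi\supp\chi)\leftrightarrow(\psi\supp\chi))
\end{array}
\]
and the following rules, where $\beta$ is a conjunction of support formulas and negated support formulas:
\[
\mathbf{RCK}:\ \frac{\bigwedge_i\varphi_i\to\chi}{\bigwedge_i(\psi\supp\varphi_i)\to(\psi\supp\chi)}
\qquad
\mathbf{S5_F}:\ \frac{\beta\to\chi}{\beta\to(\neg\chi\supp\bot)}
\]
\SBTp\ adds to \SBT\ all schemata $\mathbf{RCM}_k$, and \SBTn\ adds to \SBT\ all schemata $\mathbf{CYC}_k$.
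\end{definition}

By~\cite[Theorem 1]{ACPT}, \SBT\ allows replacing an antecedent by a classical equivalent ($\mathbf{LLE}$) and a consequent by a classical consequence ($\mathbf{RW}$). It also derives
\[
\begin{array}{ll}
(\mathbf{AND}) & ((\varphi\supp\psi)\land(\varphi\supp\chi))\to(\varphi\supp(\psi\land\chi))\\
(\mathbf{OR}) & ((\varphi\supp\psi)\land(\chi\supp\psi))\to((\varphi\lor\chi)\supp\psi).
\end{array}
\]

\begin{remark}\label{rem:weak}
Each $\mathbf{RCM}_k$ follows from $\mathbf{CM}$ in \SBT. By $\mathbf{SH}$, $\mathbf{LLE}$, $\mathbf{ID}$ and $\mathbf{RCK}$, its premises imply that $\varphi\lor\chi\lor\delta$ supports both $\varphi\lor\delta$ and $\psi\lor\delta$. Then $\mathbf{CM}$ and $\mathbf{LLE}$ give its conclusion.
\end{remark}

\begin{definition}
A \emph{trust formula} is built from propositional formulas and formulas $B(\varphi\supp\psi)$ by Boolean connectives and $B$. A \emph{Horn formula} with $r\geq0$ premises has the form $\bigwedge_{j=1}^r(\varphi_j\supp\psi_j)\to(\varphi\supp\psi)$.
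\end{definition}

Every formula written with $T$, $B$ and Boolean connectives is a trust formula. Horn formulas express inference rules in the style of~\cite{KLM}.

\section{Semantics}\label{sec:semantics}

Fix a trustor $\A$ on $W$. A scenario $w$ is \emph{dismissed} at a vector $x\geq0$ if $x\cdot r_{W\setminus\{w\}}\geq x\cdot a$ for all $a\in M_{W\setminus\{w\}}$. For $x\neq0$ this says that $W\setminus\{w\}$ is accepted at $x/|x|$. By tolerance,
\begin{equation}\label{eq:tol}
w\text{ is dismissed at }x\text{ whenever }x(w)\leq\tau|x|.
\end{equation}

\begin{lemma}\label{lem:gamma}
For each $w$ there is a function $\gamma_w$, from the vectors $z\geq0$ with $z(w)=0$ to $[0,\infty)$, such that:
\begin{enumerate}
\item[(a)] for $t\geq 0$, $w$ is dismissed at $z+te_w$ iff $t\leq\gamma_w(z)$;
\item[(b)] $\gamma_w(z+z')\geq\gamma_w(z)+\tau|z'|$;
\item[(c)] if $\gamma_w(z)<c$, then $\gamma_w(z')<c$ for all $z'$ close enough to $z$.
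\end{enumerate}
\end{lemma}

\begin{proof}
The vectors at which $w$ is dismissed form a closed convex cone $C$. At $e_w$ the event $\{w\}$ is accepted, so $e_w\notin C$ by coherence. The set $\{t\geq0:z+te_w\in C\}$ is a closed interval, and contains $0$ by~\eqref{eq:tol}. It is bounded, as otherwise $e_w=\lim_{t\to\infty}(z/t+e_w)$ would be in $C$. Let $\gamma_w(z)$ be its maximum. This gives (a). By~\eqref{eq:tol}, $z'+\tau|z'|e_w\in C$, and adding $z+\gamma_w(z)e_w$ gives (b). Finally, $\gamma_w(z)<c$ means that $z+ce_w\notin C$, so (c) holds because $C$ is closed.
\end{proof}

A \emph{choice function} on a finite non-empty set $D$ maps each $X\subseteq D$ to a set $f(X)\subseteq X$, non-empty if $X$ is, and satisfies Chernoff's condition~\cite{Chernoff}:
\begin{equation}\label{eq:ch}
Y\subseteq X\quad\Longrightarrow\quad f(X)\cap Y\subseteq f(Y).
\end{equation}
Let $\live_\mu(E)$ be the set of scenarios that are not dismissed at $\mu_E$. It depends only on $E\cap D_\mu$, and is contained in that set by~\eqref{eq:tol}.

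\begin{lemma}\label{lem:live}
If $\mu(E)>0$, then $\A$ accepts $F$ at $\mu(\cdot\mid E)$ iff $\live_\mu(E)\subseteq F$. Moreover, $\live_\mu$ is a choice function on $D_\mu$.
\end{lemma}

\begin{proof}
By coherence and tolerance, the events accepted at $\mu(\cdot\mid E)$ are the supersets of a non-empty set $L$. As $w\notin L$ iff $W\setminus\{w\}$ is accepted, $L=\live_\mu(E)$. If $w\in Y\subseteq X$ and $w$ is dismissed at $\mu_Y$, then it is dismissed at $\mu_X$ by Lemma~\ref{lem:gamma}(a,b). This is~\eqref{eq:ch}.
\end{proof}

\begin{definition}[Models and truth conditions]
A \emph{choice model} over a finite set $U$ is a tuple $\M=\langle S,R,\sigma,(f_s)_{s\in S},V\rangle$, where $\langle S,R\rangle$ is a serial and transitive frame, $f_s$ is a choice function on some $D_s\subseteq U$, $\sigma(s)\in D_s$, and $V$ maps variables to subsets of $U$. Let $\ts{\varphi}\subseteq U$ be the truth set of $\varphi$ under $V$. The Boolean clauses are classical, and
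\begin{itemize}
\item $\M,s\models\varphi$ iff $\sigma(s)\in\ts{\varphi}$;
\item $\M,s\models\varphi\supp\psi$ iff $f_s(\ts{\varphi}\cap D_s)\subseteq\ts{\psi}$;
\item $\M,s\models B(\alpha)$ iff $\M,t\models\alpha$ whenever $sRt$.
\end{itemize}
An \emph{$\A$-model} is a choice model over $W$ in which each $f_s$ is $\live_{\mu_s}$, on $D_s=D_{\mu_s}$, for some probability $\mu_s$. A formula is \emph{valid for $\A$} if it is true at all states of all $\A$-models.
\end{definition}

In an $\A$-model, $\varphi\supp\psi$ says that $\varphi$ has probability $0$ or that relying on $\psi$ is optimal given $\varphi$. Hence $T_\varphi\psi$ says that the agent believes $\varphi$ and that, given $\varphi$, relying on $\psi$ is optimal under every probability she considers possible. The probabilities take the place of the preference frames of~\cite{ACPT}.

The next lemma is the familiar translation of conditionals into choice functions (see, e.g.,~\cite{Lehmann}). Its proof is in the appendix.

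\begin{lemma}\label{lem:canon}
Let $\Lambda$ be one of our three logics, and let $\alpha$ be a non-theorem of $\Lambda$ with set of variables $P$. Then $\alpha$ is false at a state of a choice model over the set $U$ of truth assignments to $P$, with the natural valuation, in which all theorems of $\Lambda$ in the variables $P$ are true at all states.
\end{lemma}

In this model every subset of $U$ is the truth set of a formula in the variables $P$, so we may use subsets as formulas.

To pass from choice models to $\A$-models, fix a labelling $\ell:W\to U$. A non-empty set $Q$ of probabilities \emph{covers} a choice function $f$ on $D\subseteq U$ if $\ell(D_\mu)=D$ for all $\mu\in Q$, and
\[
f(X)=\bigcup_{\mu\in Q}\ell\big(\live_\mu(\ell^{-1}(X))\big)\qquad\text{for all }X\subseteq D.
\]

\begin{lemma}\label{lem:transfer}
Let $\alpha$ be false at a state of a choice model $\M$ over $U$, and suppose that each $f_s$ is covered by a set $Q_s$. If $\alpha$ is a trust formula, or if all $Q_s$ are singletons, then $\alpha$ is not valid for $\A$.
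\end{lemma}

\begin{proof}
Build an $\A$-model whose states are the pairs $(s,\mu)$ with $\mu\in Q_s$. The state $(s,\mu)$ carries the probability $\mu$ and a scenario in $D_\mu$ labelled $\sigma(s)$. It sees $(t,\nu)$ iff $sRt$; this relation is serial and transitive. A variable $p$ denotes $\ell^{-1}(V(p))$.

By covering, a support formula is true at $s$ iff it is true at $(s,\mu)$ for all $\mu\in Q_s$. So $s$ and $(s,\mu)$ agree on all formulas $B(\varphi\supp\psi)$, and on all support formulas if $Q_s$ is a singleton. They also agree on propositional formulas. Agreement is preserved by the Boolean connectives and by $B$.
\end{proof}

\section{Soundness, completeness and complexity}\label{sec:results}

\begin{lemma}\label{lem:sound}
Let $\mathcal{F}$ be a set of choice functions on subsets of $U$. The formulas true throughout all choice models with functions in $\mathcal{F}$ include the axioms of \SBT\ and are closed under its rules.
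\end{lemma}

\begin{proof}
The $\mathbb{KD}4$ part, $\mathbf{ID}$ and $\mathbf{RCK}$ are immediate, and $\mathbf{SH}$ follows from~\eqref{eq:ch}. The formula $\varphi\supp\bot$ is true at $s$ iff $\ts{\varphi}\cap D_s=\emptyset$, which gives $\mathbf{ST}$ and $\mathbf{LL+}$. If the conclusion of $\mathbf{S5_F}$ fails at $s$, then $\beta$ holds at $s$ and some $u\in D_s$ falsifies $\chi$. The premise then fails in the one-state model with function $f_s$, scenario $u$ and the same valuation.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
The theorems of \SBT\ are valid for all trustors, those of \SBTn\ for all neutral trustors, and those of \SBTp\ for all fine Levi trustors.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:live} and~\ref{lem:sound}, only the new axioms remain.

$\mathbf{CYC}_k$: Let $\A$ be neutral. If $w$ is dismissed at $x$ and $x(v)\leq x(w)$, then $v$ is dismissed at $x$. Indeed, by Lemma~\ref{lem:gamma}(a,b), $w$ remains dismissed when the entries at $v$ and $w$ are swapped, and neutrality applies. Now suppose that $\mathbf{CYC}_k$ fails under $\mu$. For each $i$ choose $w_i\in\live_\mu(\ts{\varphi_{i+1}})$ satisfying $\varphi_i\land\neg\psi_i$. With indices modulo $k$, both $w_{i-1}$ and $w_i$ lie in $\ts{\varphi_i}$, and only the former is live there. So $\mu(w_{i-1})>\mu(w_i)$ for all $i$, which is impossible.

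$\mathbf{RCM}_k$: Let $\A$ be a Levi trustor with threshold $\varepsilon$. Consider the following property of $\mu$, where $A:=A_1\cup\dots\cup A_k$ and the events are arbitrary:
\begin{equation}\label{eq:dagger}
\live_\mu(Z)\subseteq A\quad\Longrightarrow\quad\mu(Z\setminus A)\leq\mu(A_i)\text{ for some }i.
\end{equation}
It implies $\mathbf{RCM}_k$ under $\mu$. To see this, assume the premises, and put $Z:=\ts{\chi}$, $A_i:=\ts{\delta_i}$ and $X:=\ts{\varphi}\cup A$. Take $i$ from~\eqref{eq:dagger} and let $Y:=(\ts{\varphi}\cup Z)\setminus A_i$. Since $Y\subseteq(X\setminus A_i)\cup(Z\setminus A)$, we get $\mu(Y)\leq\mu(X)$. A scenario $w\in X$ that falsifies $\psi\lor\delta$ lies in $Y$ and is not live there. Hence $\mu(w)\leq\varepsilon\mu(Y)\leq\varepsilon\mu(X)$, so $w\notin\live_\mu(X)$, as required.

It remains to prove~\eqref{eq:dagger} when $\varepsilon<1/n^2$, where $n=|W|$. We may assume $\mu(Z)>0$. A most probable $z\in Z$ has $\mu(z)\geq\mu(Z)/n$. It is therefore live, and lies in some $A_i$. No scenario of $Z\setminus A$ is live, so $\mu(Z\setminus A)\leq n\varepsilon\mu(Z)\leq\mu(z)\leq\mu(A_i)$.
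\end{proof}

\subsection{The least logic}

Given a linear order, $\first(X)$ denotes the least element of a non-empty set $X$. A choice function is \emph{ordered} if, for some linear order, every $f(X)$ is an initial segment of $X$.

\begin{lemma}\label{lem:realize}
Let $f_1,\dots,f_q$ be choice functions on subsets of $U$, and let $\lambda<1$. There are a $\lambda$-safe trustor with finite menus and a labelling such that each $f_i$ is covered by a singleton. If all $f_i$ are ordered, the trustor can be chosen neutral.
\end{lemma}

\begin{proof}
The domain of a choice function $f$ can be listed as $a_1,\dots,a_m$ with $a_j\in f(\{a_j,\dots,a_m\})$ for all $j$. Then $\first(X)\in f(X)$ for all non-empty $X$, by~\eqref{eq:ch}. List the domain of each $f_i$ in this way, using the witnessing order in the ordered case. Concatenate disjoint copies of these lists into $D=\{a_1,\dots,a_m\}$. Put $f(X):=f_i(X)$ if $X$ lies in the $i$-th copy, and $f(X):=\{\first(X)\}$ if $X$ meets several copies. Then $f$ is a choice function, and it is ordered if all $f_i$ are. It suffices to cover $f$ by a single probability. Conditioning it on the scenarios labelled in the $i$-th copy, and mapping the copies back to $U$, then covers $f_i$.

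We treat the general case here and the neutral case in the appendix. The construction gives numerical form to an acyclic model made of a chain and witnesses, as in Rozplokhas's models for $\mathbb{F}$~\cite{Roz}. Let $W$ contain a scenario $h_j$ labelled $a_j$ for each $j$, and a scenario $(a,X)$ labelled $a$ whenever $a\in f(X)$. Say that $h_i$ \emph{defeats} $h_j$ if $i<j$, and defeats $(a,X)$ if $a_i\notin X$. Let $n:=|W|$ and choose $\eta>0$ with $n\eta<\min(1,1-\lambda)$. Define weights $x(h_j):=\eta^j$ and $x(a,X):=\eta^{m+1}$. Apply Lemma~\ref{lem:build} to the linear forms $g_w$ whose coefficient at $v$ is $\eta$ if $v$ defeats $w$, and $\eta^{m+2}$ otherwise.

Let $\emptyset\neq Y\subseteq D$, $E:=\ell^{-1}(Y)$ and $w\in E$. If some $v\in E$ defeats $w$, then $g_w(x_E)\geq\eta x(v)\geq x(w)$. Otherwise $g_w(x_E)\leq n\eta^{m+2}<x(w)$. So under $x/|x|$ the live scenarios of $E$ are the $h_j$ with $a_j=\first(Y)$ and the $(a,X)$ with $a\in Y\subseteq X$. Their labels lie in $f(Y)$ by~\eqref{eq:ch}, and those with $X=Y$ exhaust it.
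\end{proof}

\begin{theorem}[Least logic]\label{thm:least}
Let $\lambda<1$. For every formula $\alpha$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\alpha$ is a theorem of \SBT;
\item[(b)] $\alpha$ is valid for every trustor;
\item[(c)] $\alpha$ is valid for every $\lambda$-safe trustor with finite menus.
\end{enumerate}
The same holds for \SBTn, with (b) and (c) restricted to neutral trustors.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sound} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. If $\alpha$ is not a theorem, take the model of Lemma~\ref{lem:canon}. It uses finitely many choice functions, since $U$ is finite. Lemmas~\ref{lem:realize} and~\ref{lem:transfer} then refute (c).

For \SBTn\ we must also show that each function $f$ of that model is ordered. We use the standard argument from the theory of satisficing~\cite{Tyson,Frick}. Write $a\rhd b$ if $a\in f(X)$ and $b\in X\setminus f(X)$ for some $X$. Suppose that $a_0\rhd a_1\rhd\dots\rhd a_k=a_0$, with $X_i$ witnessing $a_{i-1}\rhd a_i$. Then $\mathbf{CYC}_k$ fails for $\varphi_i:=X_i$ and $\psi_i:=f(X_i)$, because $a_i\in f(X_{i+1})$ falsifies $\varphi_i\to\psi_i$. So $\rhd$ is acyclic, and any linear order that puts $a$ before $b$ whenever $a\rhd b$ is as required.
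\end{proof}

By (c), \SBT\ remains complete if every supported statement must have conditional probability at least, say, $0.999$.

\subsection{The greatest logic}

In Lemma~\ref{lem:realize} we could design the trustor. Now she is given and only her probabilities can be chosen. We first identify patterns that occur for every trustor. We then show that the axioms $\mathbf{RCM}_k$ allow a choice function to be decomposed into these patterns.

For subsets of a finite linearly ordered set, write $Y\lex X$ if $Y=X$ or the first element of the symmetric difference $X\triangle Y$ lies in $X$.

\begin{definition}[Pattern]
A \emph{pattern} on a finite set $D$ is a triple $(<,X,w)$, where $<$ is a linear order on $D$, $w\in X\subseteq D$, and $w$ is either $\first(X)$ or the immediate successor of $\first(X)$ in $D$. Its \emph{envelope} is defined on the non-empty $Y\subseteq D$ by
\[
\env(Y):=\begin{cases}\{\first(Y),w\}&\text{if }w\in Y\text{ and }Y\lex X,\\ \{\first(Y)\}&\text{otherwise.}\end{cases}
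\]
\end{definition}

\begin{lemma}[Patterns are unavoidable]\label{lem:unavoidable}
Let $\A$ be any trustor on $W$, and let $(<,X,w)$ be a pattern on $D\subseteq W$. There is a probability $\mu$ with $D_\mu=D$ such that $w\in\live_\mu(X)$ and $\live_\mu(Y)\subseteq\env(Y)$ for all non-empty $Y\subseteq D$.
\end{lemma}

\begin{proof}
We define a vector $x$, positive on $D$ and zero elsewhere, and take $\mu:=x/|x|$. If $w=\first(X)$, give the $j$-th element of $D$ the weight $\tau^j$. By~\eqref{eq:tol} and Lemma~\ref{lem:live}, $\live_\mu(Y)=\{\first(Y)\}$ for all non-empty $Y\subseteq D$, and we are done.

Otherwise let $u:=\first(X)$, and list $D$ as
\[
a_1<\dots<a_k<u<w<b_1<\dots<b_l .
\]
The idea is to place $w$ just above its threshold in $X$, so that any lexicographic increase of $X$ dismisses it. Put $x(u):=1$. We choose positive weights $x(b_1),\dots,x(b_l)$ in turn, with $x(b_1)\leq\tau^2$ and $x(b_j)\leq\tau x(b_{j-1})$ for $j>1$. Write
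\[
z_j:=x_{X\cap\{u,b_1,\dots,b_j\}}\quad(0\leq j\leq l),\qquad
c_i:=\gamma_w(z_{i-1})+\tau x(b_i)\quad(b_i\notin X).
\]
After step $j$ we require
\begin{equation}\label{eq:inv}
\gamma_w(z_j)<c_i\qquad\text{for all }i\leq j\text{ with }b_i\notin X.
\end{equation}
If $b_j\notin X$, then $z_j=z_{j-1}$, and~\eqref{eq:inv} holds for any positive $x(b_j)$. If $b_j\in X$, it holds for all small enough $x(b_j)$, by Lemma~\ref{lem:gamma}(c).

By~\eqref{eq:inv} for $j=l$, we can choose $x(w)>\gamma_w(z_l)$ with $x(w)\leq c_i$ whenever $b_i\notin X$. Lemma~\ref{lem:gamma}(b) gives $x(w)>\tau|z_l|\geq\tau$. Finally choose $x(a_k),\dots,x(a_1)$ in turn, each at least $1/\tau$ times the weight of every later element.

Since $x_X=z_l+x(w)e_w$, we have $w\in\live_\mu(X)$. Now let $Y\subseteq D$ be non-empty. Every $v\in Y$ other than $\first(Y)$ and $w$ satisfies $x(v)\leq\tau x(\first(Y))$, so it is dismissed at $x_Y$ by~\eqref{eq:tol}. It remains to dismiss $w$ when $w\in Y$ and $Y\lex X$ fails. In that case $v:=\first(X\triangle Y)$ lies in $Y\setminus X$. If $v$ is some $a_i$, then $x(w)\leq\tau x(v)$ and~\eqref{eq:tol} applies. Otherwise $v=b_i$ for some $i$, and $Y$ agrees with $X$ before $b_i$. Hence $x_{Y\setminus\{w\}}\geq z_{i-1}+x(b_i)e_{b_i}$, and Lemma~\ref{lem:gamma}(b) yields $\gamma_w(x_{Y\setminus\{w\}})\geq c_i\geq x(w)$.
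\end{proof}

Call a choice function on $D$ \emph{robust} if it makes every $\mathbf{RCM}_k$ true, whichever subsets of $D$ interpret $\varphi,\psi,\chi,\delta_1,\dots,\delta_k$. The next lemma is an analogue of the Aizerman--Malishevski decomposition into linear orders~\cite{AM}, which applies to the choice functions satisfying $\mathbf{CM}$.

\begin{lemma}[Decomposition]\label{lem:decompose}
Let $f$ be a robust choice function on $D$, and let $w\in f(X)$. There is a pattern $(<,X,w)$ on $D$ with $\env(Y)\subseteq f(Y)$ for all non-empty $Y\subseteq D$.
\end{lemma}

\begin{proof}
We claim that if $Z\subseteq D$ is non-empty and $w\notin f(Z)$, then some $z\in f(Z)$ satisfies
\begin{equation}\label{eq:step}
z\notin X\qquad\text{or}\qquad w\in f((X\cup Z)\setminus\{z\}).
\end{equation}
Otherwise $f(Z)=\{z_1,\dots,z_k\}\subseteq X\setminus\{w\}$, and $w\notin f((X\cup Z)\setminus\{z_i\})$ for each $i$. Interpret $\varphi$ as $X$, $\chi$ as $Z$, $\delta_i$ as $\{z_i\}$ and $\psi$ as $D\setminus\{w\}$. The premises of $\mathbf{RCM}_k$ then hold, and its conclusion says that $w\notin f(X)$. This contradiction proves the claim.

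List $D$ as $a_1<a_2<\cdots$ in the following way. Let $Z_j:=D\setminus\{a_1,\dots,a_{j-1}\}$. If $w\in f(Z_j)$, put $a_j:=w$. Otherwise choose $a_j\in f(Z_j)$ satisfying~\eqref{eq:step} for $Z_j$. This ensures that
\begin{equation}\label{eq:keep}
a_j\in X\setminus\{w\}\quad\Longrightarrow\quad w\in f((X\cup Z_j)\setminus\{a_j\}).
\end{equation}
If $\first(X)=a_j\neq w$, then $X\subseteq Z_j$. So~\eqref{eq:keep} gives $w\in f(Z_{j+1})$, and $a_{j+1}=w$. Thus $(<,X,w)$ is a pattern.

Let $Y\subseteq D$ be non-empty. If $\first(Y)=a_j$, then $Y\subseteq Z_j$, and $a_j\in f(Y)$ by~\eqref{eq:ch}. Now suppose that $w\in Y$ and $Y\lex X$. If $Y=X$, then $w\in f(Y)$ by assumption. Otherwise the first element $a_j$ of $X\triangle Y$ lies in $X\setminus Y$, and so differs from $w$. The elements of $Y$ before $a_j$ lie in $X$, hence $Y\subseteq(X\cup Z_j)\setminus\{a_j\}$. By~\eqref{eq:keep} and~\eqref{eq:ch}, $w\in f(Y)$.
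\end{proof}

\begin{lemma}\label{lem:everyone}
Suppose that a trust formula $\alpha$ is false at a state of a choice model over $U$ whose functions are all robust. Then $\alpha$ is invalid for every trustor with at least $|U|$ scenarios.
\end{lemma}

\begin{proof}
Identify $U$ with a subset of the trustor's set $W$, and let $\ell:W\to U$ be any map that is the identity on $U$. Fix a state $s$. For each pair $(X,w)$ with $w\in f_s(X)$, Lemmas~\ref{lem:decompose} and~\ref{lem:unavoidable} give a probability $\mu$ such that $D_\mu=D_s$, $w\in\live_\mu(X)$, and $\live_\mu(Y)\subseteq f_s(Y)$ for all $Y\subseteq D_s$. Together these probabilities cover $f_s$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{theorem}[Greatest logic]\label{thm:greatest}
For a trust formula $\alpha$ with $m$ variables, the following are equivalent:
\begin{enumerate}
\item[(a)] $\alpha$ is a theorem of \SBTp;
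\item[(b)] $\alpha$ is valid for every fine Levi trustor;
\item[(c)] $\alpha$ is valid for \emph{some} trustor with at least $2^m$ scenarios.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sound} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. If $\alpha$ is not a theorem, take the model of Lemma~\ref{lem:canon} for \SBTp. It has $|U|=2^m$, and its functions are robust because every subset of $U$ is definable. Lemma~\ref{lem:everyone} refutes (c).
\end{proof}

Consider any class of trustors with no bound on the number of scenarios. By Theorems~\ref{thm:least} and~\ref{thm:greatest}, the trust formulas valid throughout the class include those provable in \SBT, and are all provable in \SBTp. Both bounds are attained. Levi's rule is extremal on each fixed set of scenarios as well.

\begin{corollary}
A trust formula that is valid for some trustor on $W$ is valid for every fine Levi trustor on $W$.
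\end{corollary}

\begin{proof}
The functions $\live_\mu$ of a fine Levi trustor are robust by Theorem~\ref{thm:sound}. Apply Lemma~\ref{lem:everyone} with $U=W$.
\end{proof}

\begin{corollary}\label{cor:cm}
For every trustor with at least three scenarios, $\mathbf{CM}$ has an invalid instance, and so does $(T_\top\psi\land T_\top\chi\land B(\psi))\to T_\psi\chi$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:unavoidable} to $D=\{u<w<b\}$ and $X=\{u,w\}$. Then $\live_\mu(D)=\{u\}$ and $w\in\live_\mu(X)$. Let $\varphi:=\top$, and let $\psi$ and $\chi$ be variables denoting $\{u,w\}$ and $\{u,b\}$. Both formulas fail in the one-state model with probability $\mu$ and scenario $u$.
\end{proof}

For Horn formulas, linearly many scenarios suffice.

\begin{theorem}[Horn rules]\label{thm:horn}
A Horn formula with $r$ premises is a theorem of \SBTp\ iff it is valid for some trustor with at least $2r+2$ scenarios. Deciding whether this is the case is coNP-complete.
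\end{theorem}

\begin{proof}
Theorems are valid for fine Levi trustors of every size. Suppose that $\bigwedge_j(\varphi_j\supp\psi_j)\to(\varphi\supp\psi)$ is not a theorem. By Lemma~\ref{lem:canon}, it is falsified by a robust $f$ on a set $D$ of truth assignments. Put $X:=\ts{\varphi}\cap D$ and $Y_j:=\ts{\varphi_j}\cap D$. Choose $w\in f(X)\setminus\ts{\psi}$, and take the pattern of Lemma~\ref{lem:decompose}.

Let $D'$ consist of $w$, $\first(X)$, and the elements $\first(Y_j)$ and $\first(X\triangle Y_j)$ wherever these exist. Then $|D'|\leq2r+2$, and $(<,X\cap D',w)$ is a pattern on $D'$. Restriction to $D'$ preserves the first element of each non-empty $Y_j$, the membership of $w$, and the lexicographic comparison with $X$. So the envelope $\env'$ of the restricted pattern satisfies
\[
\env'(Y_j\cap D')=\env(Y_j)\subseteq f(Y_j)\subseteq\ts{\psi_j}\qquad\text{whenever }Y_j\neq\emptyset.
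\]
Given any trustor with at least $2r+2$ scenarios, identify $D'$ with a set of her scenarios. Lemma~\ref{lem:unavoidable} yields a probability under which all premises hold and the conclusion fails.

Hence the formula is a non-theorem iff there is a pattern $(<,\ts{\varphi}\cap D',w)$ on a set $D'$ of at most $2r+2$ assignments such that $w\notin\ts{\psi}$ and the envelope maps each non-empty $\ts{\varphi_j}\cap D'$ into $\ts{\psi_j}$. Such a pattern can be checked in polynomial time. For hardness, $\top\supp\psi$ is a theorem iff $\psi$ is a tautology.
\end{proof}

The proof of the last theorem is in the appendix.

\begin{theorem}\label{thm:nfa}
\SBTp\ cannot be obtained by adding to \SBT\ the propositional substitution instances of finitely many formulas.
\end{theorem}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:greatest} does not hold for arbitrary formulas. Let $f$ select the maximal elements of the partial order on $\{a,b,c,d\}$ given by $a\succ b$ and $d\succ c$. It satisfies $\mathbf{CM}$~\cite{KLM}, and hence all of \SBTp, by Remark~\ref{rem:weak} and Lemma~\ref{lem:sound}. But $f(\{a,b,c\})=\{a,c\}$ and $f(\{b,c,d\})=\{b,d\}$ violate $\mathbf{CYC}_2$, which is valid for all Levi trustors since they are neutral. This also shows that \SBTn\ is strictly stronger than \SBT. Unequal stakes are therefore needed to obtain exactly the logic of~\cite{ACPT}.
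\end{remark}

\section{Conclusions and Future Works}

For trustors, the laws of \SBT\ are exactly the unavoidable ones. Among trust formulas and Horn rules, the laws that can hold for arbitrarily many scenarios are exactly those of \SBTp. In particular, no change of prices or protections can repair Example~\ref{ex:market} at all probabilities, as long as the customer remains coherent and tolerant.

These limits depend on Definition~\ref{def:trustor}. An agent who accepts only certainties satisfies $\mathbf{CM}$, but is not tolerant. The odds-ratio rules of~\cite{LKgeo} satisfy it too, with non-convex acceptance regions. So does an agent who makes a single choice of a strongest accepted event, maximizing its probability times a fixed reward with fixed tie-breaking, in the manner of~\cite{DM}. Our results concern agents for whom each instance of trust is the optimality of one fixed act.

Two questions remain open: $(i)$ whether a greatest logic exists for the whole language, where by Remark~\ref{rem:scope} it would have to exceed \SBTp; and $(ii)$ which logics between \SBT\ and \SBTp\ arise from classes of trustors.

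\begin{thebibliography}{99}
\bibitem{Adams} E.~W. Adams. \emph{The Logic of Conditionals}. Reidel, 1975.
\bibitem{AM} M.~A. Aizerman and A.~V. Malishevski. General theory of best variants choice: some aspects. \emph{IEEE Transactions on Automatic Control}, 26, 1981.
\bibitem{ACPT} A.~Aldini, A.~Ciabattoni, D.~Pichler, and M.~Tagliaferri. Support + Belief = Decision Trust. arXiv preprint, 2024.
\bibitem{Aqvist} L.~\AA qvist. Deontic logic. In \emph{Handbook of Philosophical Logic}, vol.~II. Reidel, 1984.
\bibitem{Chernoff} H.~Chernoff. Rational selection of decision functions. \emph{Econometrica}, 22, 1954.
\bibitem{DM} K.~Dorst and M.~Mandelkern. Good guesses. \emph{Philosophy and Phenomenological Research}, 105(3), 2022.
\bibitem{Frick} M.~Frick. Monotone threshold representations. \emph{Theoretical Economics}, 11, 2016.
\bibitem{GiSch} I.~Gilboa and D.~Schmeidler. A derivation of expected utility maximization in the context of a game. \emph{Games and Economic Behavior}, 44, 2003.
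\bibitem{GS} J.~Goodman and B.~Salow. Belief revision from probability. In \emph{TARK}, 2023. arXiv:2307.05632.
\bibitem{HM} J.~Hawthorne and D.~Makinson. The quantitative/qualitative watershed for rules of uncertain inference. \emph{Studia Logica}, 86, 2007.
\bibitem{Josang} A.~J{\o}sang, R.~Ismail, and C.~Boyd. A survey of trust and reputation systems for online service provision. \emph{Decision Support Systems}, 43, 2007.
\bibitem{KLM} S.~Kraus, D.~Lehmann, and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence}, 44, 1990.
\bibitem{Lehmann} D.~Lehmann. Nonmonotonic logics and semantics. \emph{Journal of Logic and Computation}, 11, 2001.
\bibitem{Leitgeb} H.~Leitgeb. The stability theory of belief. \emph{Philosophical Review}, 123, 2014.
\bibitem{Levi67} I.~Levi. \emph{Gambling with Truth}. Knopf, 1967.
\bibitem{Levi96} I.~Levi. \emph{For the Sake of the Argument}. Cambridge University Press, 1996.
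\bibitem{LKgeo} H.~Lin and K.~T. Kelly. A geo-logical solution to the lottery paradox, with applications to conditional logic. \emph{Synthese}, 186, 2012.
\bibitem{LKtrack} H.~Lin and K.~T. Kelly. Propositional reasoning that tracks probabilistic reasoning. \emph{Journal of Philosophical Logic}, 41, 2012.
\bibitem{Mier} K.~Mierzewski. Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495, 2025.
\bibitem{PS} J.~B. Paris and R.~Simmonds. O is not enough. \emph{Review of Symbolic Logic}, 2, 2009.
\bibitem{Roz} D.~Rozplokhas. LEGO-like small model constructions for \AA qvist's logics. arXiv:2404.18205, 2024.
\bibitem{Tyson} C.~J. Tyson. Cognitive constraints, contraction consistency, and the satisficing criterion. \emph{Journal of Economic Theory}, 138, 2008.
\end{thebibliography}

\appendix

\section{Technical appendix: remaining proofs}

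\begin{proof}[Proof of Lemma~\ref{lem:canon}]
Identify each $a\in U$ with the conjunction of literals describing it, and each subset of $U$ with the disjunction of its members. The states are the maximal $\Lambda$-consistent sets of formulas in the variables $P$. Put $\Gamma R\Delta$ iff $\{\beta:B(\beta)\in\Gamma\}\subseteq\Delta$. By the usual argument for $\mathbb{KD}4$, $R$ is serial and transitive, and $B(\beta)\in\Gamma$ iff $\beta$ lies in every successor of $\Gamma$.

Fix $\Gamma$. Let $\sigma(\Gamma)$ be the unique $a\in U$ that belongs to $\Gamma$, and let $D:=\{a:(a\supp\bot)\notin\Gamma\}$. By $\mathbf{ST}$, $\sigma(\Gamma)\in D$. For $X\subseteq D$, let $f(X)$ be the least $A\subseteq U$ with $(X\supp A)\in\Gamma$. By $\mathbf{ID}$, $\mathbf{AND}$ and $\mathbf{RW}$, it exists and is contained in $X$, and $(X\supp\psi)\in\Gamma$ iff $f(X)\subseteq\ts{\psi}$.

Let $a\in X\subseteq D$. By $\mathbf{ST}$, $(X\supp\bot)\to\neg a$ is a theorem. By $\mathbf{S5_F}$ and $\mathbf{LLE}$, so is $(X\supp\bot)\to(a\supp\bot)$. Hence $f(X)\neq\emptyset$. If $Y\subseteq X$, then $((X\land Y)\supp f(Y))\in\Gamma$ by $\mathbf{LLE}$, and $\mathbf{SH}$ gives $(X\supp(Y\to f(Y)))\in\Gamma$. This is~\eqref{eq:ch}. So $f_\Gamma:=f$ is a choice function on $D_\Gamma:=D$.

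Let $E:=U\setminus D$. Then $(E\supp\bot)\in\Gamma$, by $\mathbf{OR}$ if $E\neq\emptyset$ and by $\mathbf{ID}$ otherwise. Given $\varphi$, put $X:=\ts{\varphi}\cap D$. By $\mathbf{ST}$, $(E\supp\bot)\to(\varphi\leftrightarrow X)$ is a theorem, so $\mathbf{S5_F}$ gives $(\neg(\varphi\leftrightarrow X)\supp\bot)\in\Gamma$. By $\mathbf{LL+}$,
\[
(\varphi\supp\psi)\in\Gamma\iff(X\supp\psi)\in\Gamma\iff f(\ts{\varphi}\cap D)\subseteq\ts{\psi}.
\]
By induction, a formula in the variables $P$ is true at $\Gamma$ iff it belongs to $\Gamma$. Every state contains the theorems of $\Lambda$ in these variables, and some state contains $\neg\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}, neutral case]
Let $f$ be a choice function on $D=\{a_1,\dots,a_m\}$ such that each $f(X)$ is an initial segment of $X$. For $X\neq\emptyset$, let $l(X)$ be the index of the last element of $f(X)$. A neutral trustor cannot see labels, so we encode them in the multiset of weights.

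For each $j$, let $W$ contain one \emph{head} and $N_j:=2^jm$ \emph{tags}, all labelled $a_j$. Note that $N_j>m+\sum_{i<j}N_i$. Let $n:=|W|$, choose $\eta>0$ with $3mn\eta<\min(1,1-\lambda)$, and put $\zeta:=\eta^{m+1}$. Let $x$ give weight $\eta^j$ to the head labelled $a_j$, and weight $\zeta^j$ to each tag labelled $a_j$. Write $x^Y$ for $x_{\ell^{-1}(Y)}$.

For $y\geq0$, let $d_j(y)$ be $\zeta^{-j}$ times the sum of all but the $N_j-1$ largest entries of $y$. Equivalently, $d_j(y)=\zeta^{-j}\min\{|y_E|:|E|=n-N_j+1\}$. Fewer than $N_j$ entries of $x^Y$ exceed $\zeta^j$, so all of them are omitted from $d_j(x^Y)$. If $a_j\in Y$, at least one entry equal to $\zeta^j$ remains. If $a_j\notin Y$, all remaining entries are at most $\zeta^{j+1}$. Therefore
\begin{equation}\label{eq:detect}
1\leq d_j(x^Y)\leq n\ \text{ if }a_j\in Y,\qquad d_j(x^Y)\leq n\zeta\ \text{ if }a_j\notin Y.
\end{equation}
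With $X$ ranging over the non-empty subsets of $D$, define
\[
G_X(y):=\zeta|y|+\eta^{l(X)+1}\sum_{a_j\in X}d_j(y)+\sum_{a_j\notin X}d_j(y),
\]
and let $g(y)$ be the minimum of $\eta|y|$ and all the $G_X(y)$. Then $g$ is the minimum of finitely many linear forms with strictly positive coefficients, and it is invariant under permutations of $W$. So Lemma~\ref{lem:build}, with $g_w:=g$ for all $w$, gives a neutral $\lambda$-safe trustor. We show that $\{x/|x|\}$ covers $f$.

Let $a_j\in f(Y)$. By~\eqref{eq:detect} and $\zeta\leq\eta^{l(Y)+1}$,
\[
g(x^Y)\leq G_Y(x^Y)\leq n\zeta+mn\eta^{l(Y)+1}+mn\zeta\leq3mn\,\eta^{l(Y)+1}<\eta^{l(Y)}\leq\eta^j.
\]
So the head labelled $a_j$ is not dismissed at $x^Y$.

Let $a_j\in Y\setminus f(Y)$. Then $Y$ contains an element before $a_j$, so $\eta|x^Y|\geq\eta^j$. If $Y\not\subseteq X$, then $G_X(x^Y)\geq1$ by~\eqref{eq:detect}. If $Y\subseteq X$, then $a_j\in X\setminus f(X)$ by~\eqref{eq:ch}. Hence $j\geq l(X)+1$, and $G_X(x^Y)\geq\eta^{l(X)+1}\geq\eta^j$. Thus $g(x^Y)\geq\eta^j$. All scenarios labelled $a_j$ have weight at most $\eta^j$, so they are all dismissed at $x^Y$.
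\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nfa}]
The derivations of finitely many theorems of \SBTp\ use only $\mathbf{RCM}_1,\dots,\mathbf{RCM}_k$ for some $k\geq1$, and derivations are closed under propositional substitution. By Lemma~\ref{lem:sound}, it therefore suffices to find a choice function that satisfies these schemata and violates $\mathbf{RCM}_N$, where $N:=2k+2$.

Take scenarios $z_1,\dots,z_N$ of weight $3$ and scenarios $y_1,y_2,w$ of weight $2$, and let $\mu$ be proportional to the weights. Consider the Levi trustor with $\varepsilon:=2/(3N+3)$, which is less than $1/(N+3)$ because $N\geq4$. Given an event $Z$, no $z_i\in Z$ is dismissed, since $\varepsilon(3N+6)<3$. A scenario of weight $2$ in $Z$ is dismissed iff $Z$ has weight at least $3N+3$.

We check~\eqref{eq:dagger} for unions $A$ of at most $k$ events. Let $\live_\mu(Z)\subseteq A$; we may assume $Z\setminus A\neq\emptyset$. Then $Z$ has weight at least $3N+3$, so it contains at least $N-1=2k+1$ of the $z_i$, all of which lie in $A$. One of the events forming $A$ thus has weight at least $9$, while $Z\setminus A$ has weight at most $6$. By the proof of Theorem~\ref{thm:sound}, $\live_\mu$ satisfies $\mathbf{RCM}_1,\dots,\mathbf{RCM}_k$.

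Now interpret $\varphi$ as $\{w\}$, both $\chi$ and $\psi$ as its complement, and $\delta_i$ as $\{z_i\}$. The event $\ts{\chi}$ has weight $3N+4$, and each $\ts{(\varphi\lor\chi)\land\neg\delta_i}$ has weight $3N+3$. So the premises of $\mathbf{RCM}_N$ hold. But $\ts{\varphi\lor\delta}$ has weight $3N+2$, so $w$ is live there and the conclusion fails.
\end{proof}

\end{document}
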